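\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\FT}{\mathcal{FT}_{\mathfrak{r}}}
\newcommand{\hFT}{\widehat{\mathcal{FT}}_{\mathfrak{r}}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Um}[1]{U_{#1}^{\min}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Skeleton charts for tree-based tensor formats\\ in normed and Banach tensor spaces}
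\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{`Geometry of tree-based tensor formats in tensor Banach spaces'}, Falc\'o, Hackbusch and Nouy describe the tensors of fixed tree-based rank as a sub-manifold of Tucker manifolds and of a tensor Banach space. This note gives a short, self-contained proof of their main theorem, in a corrected form. A skeleton formula inverts the usual parametrisation and makes sense on an open subset of the whole tensor space, so that the chain rule does the rest. For normed factors we obtain a $\mathcal{C}^\infty$-manifold, which is a Banach manifold exactly when the factors are complete. It is embedded in the tensor space and in the Tucker manifold of every level, provided that at every level the ambient norm dominates the injective norm and makes the tensor product continuous. The original statement has a different model space and lists neither continuity nor completeness. We show why these corrections are needed.
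\end{abstract}

\noindent\emph{2010 AMS Subject Classifications:} 15A69, 46B28, 46A32.

\noindent\emph{Key words:} Tensor spaces, Banach manifolds, Tree-based tensors, Skeleton decomposition.

\section{Introduction}

Optimisation and time integration over low-rank tensors rest on the fact that tensors of fixed rank form a manifold. In a Banach space one also needs the tangent spaces to be closed and complemented. We refer to \cite{Hackbusch} for background on tensor formats.

Let $V_1,\ldots,V_d$ be normed spaces, $D=\{1,\ldots,d\}$, and let $\V_D$ be their algebraic tensor product. A tree $T_D$ of nested subsets of $D$, of depth $\ell$, gives one partition $\cP_k$ of $D$ for each level $k$. Prescribing the ranks of a tensor at the elements of $\cP_k$ defines a set $\M_k$ of tensors of fixed Tucker rank. Prescribing them at all vertices defines the set
$$
\FT=\M_1\cap\cdots\cap\M_\ell
$$
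of tensors of fixed tree-based rank $\mathfrak r$. The main result of Falc\'o, Hackbusch and Nouy \cite[Theorems 5.2 and 5.3, Corollary 5.4]{FHN20} asserts that $\FT$ is a $\mathcal C^\infty$-Banach manifold, embedded in each $\M_k$ and immersed in the completion $\X$ of $\V_D$ under a norm $\|\cdot\|_D$.

In this note we prove the following, for every tree and every non-zero admissible rank.
\begin{enumerate}
\item[(a)] $\FT$ has an explicit $\mathcal C^\infty$-atlas, which does not involve $\|\cdot\|_D$. The model space is normed, and it is complete if and only if all $V_j$ are (Theorem~\ref{thm:manifold}).
\item[(b)] Suppose that, at each level, $\|\cdot\|_D$ dominates the injective norm and makes the tensor product continuous. Then $\FT$ is embedded in each $\M_k$ and in $\V_D$. If the $V_j$ are complete, it is embedded in $\X$ (Theorem~\ref{thm:embedded}). Without completeness, the embeddings in the Tucker manifolds and in $\X$ hold between Banach manifolds after completing the factors (Corollary~\ref{cor:banach}).
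\end{enumerate}
Thus the immersion in $\X$ is an embedding, and the restriction in \cite{FHN20} to `proper' sets, those different from every $\M_k$, is not needed.

We do not prove the statement of \cite{FHN20} word for word, because in that form it is false. There are three corrections, justified in Section~\ref{sec:corrections}. First, the model space given there can be too small: in one example it has dimension $4$, while $\FT$ has dimension $12$. Second, we assume continuity of the tensor product. This hypothesis appears in \cite[Theorem 4.1]{FHN20} and is left out of the later statements, but without it the inclusion in $\X$ is not even continuous. Third, a Banach manifold requires complete factors.

Several other approaches are known. Finite-dimensional spaces are treated by Holtz, Rohwedder and Schneider \cite{HRS} for tensor trains, and by Uschmajew and Vandereycken \cite{UV} for hierarchical tensors, the latter through a quotient by a Lie group action. Bachmayr, Eisenmann and Uschmajew \cite{BEU} pass to Hilbert spaces, taking the finite-dimensional manifold as given. For Banach spaces, \cite{FHN15} obtains an immersion by computing the derivative of the inclusion and showing that its range is complemented. The Tucker case is handled in this way in \cite{FHN19}, on which \cite{FHN20} builds.

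Our proof uses two maps: a polynomial parametrisation $\Phi$, and a rational map $\Psi$ which inverts it and is defined on an open subset of the \emph{ambient} space. Once two algebraic identities are checked (Proposition~\ref{prop:inverse}), the atlas and all the embeddings follow together. We need no Grassmann manifold, quotient theorem or inverse function theorem, and we compute no derivative. Neither the Tucker case nor the finite-dimensional case is assumed.

The ingredients are not new. The map $\Phi$ is the hierarchical representation \cite{HK}, normalised by writing subspaces as graphs as in \cite{FHN15,FHN19}; see also the dimension count in \cite{BBM}. The formula for $\Psi$ is a coordinate-free skeleton, or cross, decomposition \cite{GTZ,OT,BGK}. The closest use of it that we know is by Borovik, Friedman, Ho\c{s}ten and Pfeffer \cite[Section 6]{BFHP}, who parametrise finite-dimensional tensor train varieties birationally. Lemma~\ref{lem:charts} is an elementary variant of the classical fact that smooth retracts are sub-manifolds \cite{Cartan}. What we add is the observation that the skeleton formula is smooth off the manifold under the injective norm bound, and that this replaces the analysis of tangent spaces.

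Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:algebra} constructs $\Phi$ and $\Psi$, and Section~\ref{sec:manifold} derives the manifold structure. Section~\ref{sec:geometry} opens with the embedding theorem, which ends the main proof. It then turns to completions, the corrections, and the Dirac--Frenkel principle.

\section{Preliminaries}\label{sec:prelim}

Let $d\ge2$ and let $V_1,\ldots,V_d$ be real normed spaces with continuous duals $V_j^*$. All tensor products are algebraic, and $\V_\alpha:=\bigotimes_{j\in\alpha}V_j$ for $\emptyset\ne\alpha\subset D$. We write $\cL(U,W)$ for the space of bounded linear maps. The \emph{minimal subspaces} of $\bw\in\V_D$ are $\Um{D}(\bw):=\mathrm{span}\{\bw\}$ and, for $\alpha\neq D$,
$$
\Um{\alpha}(\bw):=\Big\{(\id_{\V_\alpha}\otimes\varphi)(\bw):\ \varphi\in\bigotimes_{j\notin\alpha}V_j^*\Big\}.
$$
We include the proof of two standard facts (see \cite{FH,Hackbusch}).

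\begin{lemma}\label{lem:min}
Let $\bw\in\V_D$ and $\emptyset\ne\alpha\subset D$.
\begin{enumerate}
\item[(a)] If $\alpha\ne D$ and $\bw=\sum_{i=1}^n x_i\otimes y_i$ with $x_i\in\V_\alpha$ and linearly independent $y_i\in\V_{D\setminus\alpha}$, then $\Um{\alpha}(\bw)=\mathrm{span}\{x_1,\ldots,x_n\}$. It is the smallest subspace $U$ with $\bw\in U\otimes\V_{D\setminus\alpha}$.
\item[(b)] If $\cP$ is a partition of $\alpha$, then $\Um{\alpha}(\bw)\subset\bigotimes_{\beta\in\cP}\Um{\beta}(\bw)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By the Hahn--Banach theorem, $\bigotimes_{j\notin\alpha}V_j^*$ separates the points of $\V_{D\setminus\alpha}$. It therefore contains a family dual to $(y_i)$, which gives the first claim. The second follows because $\bw\in U\otimes\V_{D\setminus\alpha}$ clearly implies $\Um{\alpha}(\bw)\subset U$.

(b) Let $Q_\beta$ be a linear projection of $\V_\beta$ onto $\Um{\beta}(\bw)$. By (a), each $Q_\beta\otimes\id$ fixes $\bw$. So does their composition $(\bigotimes_{\beta\in\cP}Q_\beta)\otimes\id$, and the inclusion follows.
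\end{proof}

By (a), minimal subspaces do not depend on the norms, and they do not change when the factors are enlarged.

Let $\cP$ be a partition of $D$, and let $\|\cdot\|_\alpha$ be a norm on $\V_\alpha$ for each $\alpha\in\cP$. For a singleton this is always the given norm of $V_j$. The associated \emph{injective norm} is
$$
\|\bw\|_{\vee(\cP)}:=\sup\Big\{\Big|\Big(\bigotimes_{\alpha\in\cP}\varphi_\alpha\Big)(\bw)\Big|:\ \varphi_\alpha\in\V_\alpha^*,\ \|\varphi_\alpha\|\le1\Big\}.
$$

\begin{definition}
A norm $\|\cdot\|_D$ on $\V_D$ is \emph{adapted to} $\cP$ if there is a constant $K$ such that
\begin{align}
\|\bw\|_{\vee(\cP)}&\le K\|\bw\|_D &&\text{for all }\bw\in\V_D,\tag{I}\label{I}\\
\Big\|\bigotimes_{\alpha\in\cP}x_\alpha\Big\|_D&\le K\prod_{\alpha\in\cP}\|x_\alpha\|_\alpha &&\text{for all }x_\alpha\in\V_\alpha.\tag{C}\label{C}
\end{align}
\end{definition}

The injective norm is itself adapted to $\cP$. We denote by $\X$ the completion of $(\V_D,\|\cdot\|_D)$.

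\emph{Smooth} means $\mathcal C^\infty$ in the sense of Fr\'echet, and manifolds may be modelled on normed spaces. A manifold $M$ is an \emph{embedded sub-manifold} of a manifold $N\supset M$ if the inclusion is smooth, is a homeomorphism onto its image, and has at each point a derivative with a bounded left inverse. For Banach manifolds the last condition is the usual one for an immersion: the derivative is injective, with closed and complemented range.

\begin{definition}
Let $M$ be a subset of a normed space $Y$. An \emph{ambient chart} of $M$ in $Y$ consists of an open set $\Omega\subset Y$, a normed space $E$, and smooth maps $\Psi:\Omega\to E$ and $\Phi:E\to Y$ such that
\begin{enumerate}
\item[(A1)] if $w\in M\cap\Omega$, then $\Phi(\Psi(w))=w$;
\item[(A2)] if $\Phi(x)\in\Omega$, then $\Phi(x)\in M$ and $\Psi(\Phi(x))=x$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:charts}
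If $M$ is covered by ambient charts in $Y$, then the maps $\Psi|_{M\cap\Omega}$ form a smooth atlas, and $M$ is an embedded sub-manifold of $Y$. If $N\supset M$ is also covered by ambient charts in $Y$, then $M$ is an embedded sub-manifold of $N$.
\end{lemma}

\begin{proof}
By (A1) and (A2), $\Psi$ is a homeomorphism of $M\cap\Omega$ onto the open set $\Phi^{-1}(\Omega)$, with inverse $\Phi$. The transition maps $\Psi_2\circ\Phi_1$ are smooth on the open sets $\Phi_1^{-1}(\Omega_1\cap\Omega_2)$. So $M$, and likewise $N$, is a manifold with the topology induced by $Y$.

In charts at $v\in M$, the inclusion $M\to N$ is the smooth map $\Psi_N\circ\Phi_M$. For $x$ near $\Psi_M(v)$ we have $\Phi_M(x)\in N\cap\Omega_N\cap\Omega_M$, hence
$$
(\Psi_M\circ\Phi_N)\circ(\Psi_N\circ\Phi_M)(x)=\Psi_M(\Phi_M(x))=x.
$$
The chain rule gives the required left inverse. Finally, $N=Y$ is allowed, with $\Omega=E=Y$ and $\Phi=\Psi=\id$.
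\end{proof}

\section{The set of tensors of fixed tree-based rank and its parametrisation}\label{sec:algebra}

A \emph{dimension partition tree} $T_D$ is a rooted tree of non-empty subsets of $D$. Its root is $D$, its leaves are the singletons, and the set $S(\alpha)$ of sons of any vertex $\alpha$ that is not a leaf is a partition of $\alpha$ into at least two parts. Put $T_D^*:=T_D\setminus\{D\}$, and let $\ell$ be the depth of the tree. For $1\le k\le\ell$, the partition $\cP_k$ consists of the vertices at distance $k$ from the root and the leaves at smaller distance. Thus $\cP_\ell$ is the partition into singletons.

\begin{definition}
For a tuple $\mathfrak r=(r_\alpha)_{\alpha\in T_D}$ of non-negative integers, let
\begin{align*}
\FT&:=\{\bw\in\V_D:\ \dim\Um{\alpha}(\bw)=r_\alpha\text{ for all }\alpha\in T_D\},\\
\M_k&:=\{\bw\in\V_D:\ \dim\Um{\alpha}(\bw)=r_\alpha\text{ for all }\alpha\in\cP_k\}.
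\end{align*}
The tuple is \emph{admissible} if $\FT\neq\emptyset$.
\end{definition}

The zero tuple gives a single point. From now on $\mathfrak r$ is admissible and non-zero, so that $r_D=1$ and all $r_\alpha\ge1$.

Fix $\bv\in\FT$ and put $U_\alpha:=\Um{\alpha}(\bv)$. Let $H_\alpha:=V_j$ if $\alpha=\{j\}$, and $H_\alpha:=\bigotimes_{\beta\in S(\alpha)}U_\beta$ otherwise. By Lemma~\ref{lem:min}, $U_\alpha\subset H_\alpha$. For $\alpha\in T_D^*$ choose a bounded projection $p_\alpha$ of $H_\alpha$ onto $U_\alpha$, and let $W_\alpha$ be its kernel. At a leaf this is possible by the Hahn--Banach theorem. The other $H_\alpha$ are finite-dimensional and may be given any norm. The parameter space is
\begin{equation}\label{eq:E}
E:=\Big(\prod_{\alpha\in T_D^*}\cL(U_\alpha,W_\alpha)\Big)\times H_D .
\end{equation}

Let $x=((L_\alpha),\bc)\in E$. Going from the leaves to the root, we define $G_\alpha:H_\alpha\to\V_\alpha$ and $q_\alpha:\V_\alpha\to H_\alpha$ for all $\alpha$, together with $B_\alpha:U_\alpha\to\V_\alpha$ and $\pi_\alpha:\V_\alpha\to U_\alpha$ for $\alpha\ne D$. At a leaf, $G_\alpha=q_\alpha=\id$. The recursion is
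\begin{equation}\label{eq:rec}
\begin{aligned}
B_\alpha&:=G_\alpha(\id+L_\alpha), &\qquad G_\alpha&:=\bigotimes_{\beta\in S(\alpha)}B_\beta,\\
\pi_\alpha&:=p_\alpha q_\alpha, &\qquad q_\alpha&:=\bigotimes_{\beta\in S(\alpha)}\pi_\beta .
\end{aligned}
\end{equation}
The maps $q_\alpha$ and $\pi_\alpha$ do not depend on $x$. The parametrisation is
$$
\Phi:E\to\V_D,\qquad \Phi(x):=G_D\,\bc .
$$
We have
\begin{equation}\label{eq:id}
q_\alpha G_\alpha=\id,\qquad q_\alpha B_\alpha=\id+L_\alpha,\qquad \pi_\alpha B_\alpha=\id,
\end{equation}
the last two for $\alpha\neq D$. Indeed, the first identity is trivial at a leaf, each identity implies the next, and the third for the sons of $\alpha$ implies the first for $\alpha$. When all $L_\beta$ vanish, $B_\alpha$ is the inclusion. Hence $\pi_\alpha$ is the identity on $U_\alpha$.

We now recover the parameters from the tensor. For $\alpha\in T_D^*$ choose a basis $(u_{\alpha,i})_{i=1}^{r_\alpha}$ of $U_\alpha$, and functionals $\varphi_{\alpha,i}\in\bigotimes_{j\notin\alpha}V_j^*$ with $u_{\alpha,i}=(\id\otimes\varphi_{\alpha,i})(\bv)$. For an arbitrary $\bw\in\V_D$ define the linear map
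$$
C_\alpha(\bw):U_\alpha\to\Um{\alpha}(\bw),\qquad u_{\alpha,i}\mapsto(\id\otimes\varphi_{\alpha,i})(\bw).
$$
In the language of skeleton decompositions, $C_\alpha(\bw)$ is a choice of $r_\alpha$ columns and $\pi_\alpha C_\alpha(\bw):U_\alpha\to U_\alpha$ is the pivot block. Since $\pi_\alpha C_\alpha(\bv)=\id$, the set
$$
\Omega:=\{\bw\in\V_D:\ \pi_\alpha C_\alpha(\bw)\text{ is invertible for all }\alpha\in T_D^*\}
$$
contains $\bv$. For $\bw\in\Omega$ put
\begin{equation}\label{eq:Psi}
\begin{aligned}
R_\alpha(\bw)&:=C_\alpha(\bw)\big(\pi_\alpha C_\alpha(\bw)\big)^{-1},\\
\Psi(\bw)&:=\big((q_\alpha R_\alpha(\bw)-\id)_{\alpha\in T_D^*},\ q_D\bw\big).
\end{aligned}
\end{equation}
Then $p_\alpha q_\alpha R_\alpha(\bw)=\pi_\alpha R_\alpha(\bw)=\id$, so $\Psi(\bw)\in E$.

\begin{lemma}\label{lem:key}
Let $\bw\in\Omega$ and $\alpha\in T_D^*$. If $\dim\Um{\alpha}(\bw)\le r_\alpha$, then equality holds and $R_\alpha(\bw)\pi_\alpha$ is the identity on $\Um{\alpha}(\bw)$.
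\end{lemma}

\begin{proof}
The map $R_\alpha(\bw):U_\alpha\to\Um{\alpha}(\bw)$ has the left inverse $\pi_\alpha$. Since $\dim U_\alpha=r_\alpha$, it is bijective.
\end{proof}

\begin{proposition}\label{prop:inverse}
The maps $\Phi$ and $\Psi$ satisfy {\rm(A1)} and {\rm(A2)} for $M=\FT$.
\end{proposition}

\begin{proof}
(A1) Let $\bw\in\FT\cap\Omega$ and $x=\Psi(\bw)$. We show by induction that $B_\alpha=R_\alpha(\bw)$ for $\alpha\in T_D^*$. At a leaf this is the definition of $\Psi$. Suppose that it holds for the sons of $\alpha$. By Lemmas~\ref{lem:key} and~\ref{lem:min}(b),
$$
G_\alpha q_\alpha=\bigotimes_{\beta\in S(\alpha)}R_\beta(\bw)\pi_\beta
\quad\text{is the identity on}\quad
\bigotimes_{\beta\in S(\alpha)}\Um{\beta}(\bw)\supset\Um{\alpha}(\bw).
$$
For $\alpha\ne D$ this gives $B_\alpha=G_\alpha q_\alpha R_\alpha(\bw)=R_\alpha(\bw)$. For $\alpha=D$ it gives $\Phi(x)=G_Dq_D\bw=\bw$.

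(A2) Let $\bw=\Phi(x)\in\Omega$. By \eqref{eq:rec}, $\bw\in\bigotimes_{\beta\in S(D)}\im B_\beta$, and $\im B_\alpha\subset\bigotimes_{\beta\in S(\alpha)}\im B_\beta$ whenever $\alpha\in T_D^*$ is not a leaf. Descending the tree, we find $\bw\in\im B_\alpha\otimes\V_{D\setminus\alpha}$ for every $\alpha\in T_D^*$. Thus $\Um{\alpha}(\bw)$ lies in $\im B_\alpha$, whose dimension is at most $r_\alpha$. By Lemma~\ref{lem:key} the two spaces coincide and have dimension $r_\alpha$, so $\bw\in\FT$. The same lemma and \eqref{eq:id} give
$$
B_\alpha=R_\alpha(\bw)\pi_\alpha B_\alpha=R_\alpha(\bw).
$$
Now \eqref{eq:id} yields $q_\alpha R_\alpha(\bw)=\id+L_\alpha$ and $q_D\bw=\bc$, that is, $\Psi(\bw)=x$.
\end{proof}

\section{The manifolds of tensors of fixed tree-based and Tucker rank}\label{sec:manifold}

The norm of $\V_D$ has played no role so far. Condition \eqref{C} will control $\Phi$, and condition \eqref{I} will control $\Psi$.

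\begin{lemma}\label{lem:smooth}
If $\|\cdot\|_D$ is adapted to the singletons, then $(\Omega,\Psi,\Phi)$ is an ambient chart of $\FT$ in $(\V_D,\|\cdot\|_D)$. If moreover the $V_j$ are complete, it extends to an ambient chart in $\X$.
\end{lemma}

\begin{proof}
Expanding \eqref{eq:rec} in the bases $(u_{\alpha,i})$ gives a finite sum
$$
\Phi(x)=\sum_{i_1,\ldots,i_d}t_{i_1\ldots i_d}(x)\bigotimes_{j\in D}(u_{j,i_j}+L_ju_{j,i_j}).
$$
The coefficients are polynomials in the finitely many coordinates of $\bc$ and of the $L_\alpha$ with $\alpha$ not a leaf. By \eqref{C}, $\Phi$ is a continuous polynomial, hence smooth.

Next, the linear maps
$$
\bw\mapsto q_D\bw\in H_D,\qquad \bw\mapsto A_\alpha(\bw):=q_\alpha C_\alpha(\bw)\in\cL(U_\alpha,H_\alpha)
$$
are bounded. For a leaf $\alpha=\{j\}$ this follows from \eqref{I} and
$$
\Big\|\Big(\id_{V_j}\otimes\bigotimes_{i\ne j}\varphi_i\Big)(\bw)\Big\|_j
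=\sup_{\|\varphi_j\|\le1}\Big|\Big(\bigotimes_{i\in D}\varphi_i\Big)(\bw)\Big|
\le\|\bw\|_{\vee(\cP_\ell)}\prod_{i\ne j}\|\varphi_i\| .
$$
If $\alpha$ is not a leaf, then $H_\alpha$ is finite-dimensional and, by induction in \eqref{eq:rec}, the coordinates of $q_\alpha$ belong to $\bigotimes_{j\in\alpha}V_j^*$. So the coordinates of $A_\alpha$ and $q_D$ belong to $\bigotimes_{j\in D}V_j^*$, and they are bounded by \eqref{I}.

The set $\Omega$ is defined by the conditions $\det(p_\alpha A_\alpha(\bw))\ne0$, and
$$
q_\alpha R_\alpha(\bw)=A_\alpha(\bw)\big(p_\alpha A_\alpha(\bw)\big)^{-1}.
$$
Hence $\Omega$ is open and $\Psi$ is smooth. Proposition~\ref{prop:inverse} gives the first claim.

If the $V_j$ are complete, so are all $H_\alpha$. Then $A_\alpha$ and $q_D$ extend continuously to $\X$, and the same formulas define $\Omega$ and $\Psi$ there. Conditions (A1) and (A2) involve only points of $\V_D$, so they still hold.
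\end{proof}

\begin{theorem}\label{thm:manifold}
Let $V_1,\ldots,V_d$ be normed spaces, $T_D$ a dimension partition tree and $\mathfrak r\neq0$ an admissible tuple. The maps $\Psi|_{\FT\cap\Omega}$ form a $\mathcal C^\infty$-atlas of $\FT$, whose topology is that of the injective norm $\|\cdot\|_{\vee(\cP_\ell)}$. The manifold is modelled on
$$
E\cong\Big(\prod_{j\in D}\cL(U_j,W_j)\Big)\times\mathbb R^m,\qquad
m=\prod_{\beta\in S(D)}r_\beta+\sum_{\substack{\alpha\in T_D^*\\ \#\alpha\ge2}}r_\alpha\Big(\prod_{\beta\in S(\alpha)}r_\beta-r_\alpha\Big).
$$
It is a Banach manifold if and only if all $V_j$ are complete.
\end{theorem}

\begin{proof}
Apply Lemmas~\ref{lem:smooth} and~\ref{lem:charts} with the injective norm, letting $\bv$ range over $\FT$. The value of $m$ is read off from \eqref{eq:E}. Up to isomorphism $E$ does not depend on the chart, because closed subspaces $W,W'$ of equal finite codimension in $V_j$ are both isomorphic to $(W\cap W')\times\mathbb R^s$ for the same $s$. Finally, $\cL(U_j,W_j)\cong W_j^{r_j}$ is complete if and only if $V_j$ is.
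\end{proof}

The Tucker format is a special case. Given norms on the spaces $\V_\alpha$, $\alpha\in\cP_k$, take these spaces as the factors and use the tree of depth one. Theorem~\ref{thm:manifold} then makes $\M_k$ a manifold, parametrised by
\begin{equation}\label{eq:tucker}
((L_\alpha),\bc)\mapsto\Big(\bigotimes_{\alpha\in\cP_k}(\id+L_\alpha)\Big)\bc,\qquad \bc\in\bigotimes_{\alpha\in\cP_k}U_\alpha,
\end{equation}
where $L_\alpha$ maps $U_\alpha$ into a closed complement of $U_\alpha$ in $\V_\alpha$. This is the parametrisation of \cite{FHN19,FHN20}, in which $\id+L_\alpha$ is written $\exp(L_\alpha)$. Those papers take the complements in the completions of the $\V_\alpha$; that variant is covered by Corollary~\ref{cor:banach}.

\section{The geometry of the inclusion maps}\label{sec:geometry}

\subsection{$\FT$ as a sub-manifold of the tensor space and of $\M_k$}

\begin{theorem}\label{thm:embedded}
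In the setting of Theorem~\ref{thm:manifold}, let $\|\cdot\|_D$ be a norm adapted to the singletons.
\begin{enumerate}
\item[(a)] $\FT$ is an embedded sub-manifold of $(\V_D,\|\cdot\|_D)$. If the $V_j$ are complete, it is an embedded Banach sub-manifold of $\X$.
\item[(b)] Let $1\le k\le\ell$ and let $\V_\alpha$ be normed for $\alpha\in\cP_k$. If $\|\cdot\|_D$ is also adapted to $\cP_k$, then $\FT$ is an embedded sub-manifold of $\M_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:smooth}, $\FT$ is covered by ambient charts in $\V_D$, and in $\X$ if the $V_j$ are complete. In case (b) the same lemma, applied to the factors $\V_\alpha$, $\alpha\in\cP_k$, covers $\M_k\supset\FT$ by ambient charts in $\V_D$. Apply Lemma~\ref{lem:charts}.
\end{proof}

This ends the main proof. To obtain a version in which every manifold is a Banach manifold, we pass to the completions $\overline{\V}_\alpha$ of the factors.

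\begin{lemma}\label{lem:complete}
If $\|\cdot\|_D$ is adapted to $\cP$, then continuous extension of the tensor product identifies $\bigotimes_{\alpha\in\cP}\overline{\V}_\alpha$ with a dense subspace of $\X$, on which the norm of $\X$ is again adapted to $\cP$.
\end{lemma}

\begin{proof}
By \eqref{C}, the tensor product extends to a bounded multilinear map $\prod_\alpha\overline{\V}_\alpha\to\X$. This induces a linear map $J:\bigotimes_\alpha\overline{\V}_\alpha\to\X$ which fixes $\V_D$, and $\|J\cdot\|_D$ satisfies \eqref{C}. By \eqref{I}, each functional $\bigotimes_\alpha\varphi_\alpha$ with $\|\varphi_\alpha\|\le1$ extends to $\X$ with norm at most $K$. Its value at $J\mathbf z$ is $(\bigotimes_\alpha\varphi_\alpha)(\mathbf z)$, as one sees by continuity on elementary tensors. Hence $\|\mathbf z\|_{\vee(\cP)}\le K\|J\mathbf z\|_D$. This is \eqref{I}, and it shows that $J$ is injective.
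\end{proof}

Let $\hFT\subset\bigotimes_{j\in D}\overline V_j$ and $\widehat\M_k\subset\bigotimes_{\alpha\in\cP_k}\overline{\V}_\alpha$ be defined by the same rank conditions as $\FT$ and $\M_k$. Both are Banach manifolds by Theorem~\ref{thm:manifold}, and $\hFT=\FT$ when the $V_j$ are complete.

\begin{corollary}\label{cor:banach}
If $\|\cdot\|_D$ is adapted to the singletons, then $\hFT$ is an embedded sub-manifold of $\X$. If it is also adapted to $\cP_k$, then $\hFT$ is an embedded sub-manifold of $\widehat\M_k$.
\end{corollary}

\begin{proof}
Under the respective hypotheses, Lemmas~\ref{lem:complete} and~\ref{lem:smooth} cover both sets by ambient charts in $\X$. By Lemma~\ref{lem:charts}, it remains to check that $\hFT\subset\widehat\M_k$.

Let $\alpha\in\cP_k$ and fix $\mathbf e=\bigotimes_{j\notin\alpha}e_j\ne0$. By \eqref{I} and \eqref{C} for $\cP_k$, the norm $\|\cdot\|_\alpha$ is equivalent to $x\mapsto\|x\otimes\mathbf e\|_D$. It is therefore adapted to the singletons of $\alpha$, and Lemma~\ref{lem:complete} gives $\bigotimes_{j\in\alpha}\overline V_j\subset\overline{\V}_\alpha$. Thus $\bigotimes_{j}\overline V_j\subset\bigotimes_{\alpha\in\cP_k}\overline{\V}_\alpha\subset\X$. By continuity on elementary tensors, this agrees with the direct inclusion in $\X$. Enlarging the factors preserves the ranks, which proves the claim.
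\end{proof}

\subsection{On the corrections to the original statement}\label{sec:corrections}

We begin with the model space. In \cite[Theorem 5.2]{FHN20} it is
$$
\Big(\bigcap_{k=1}^{\ell}\mathbf E_k\Big)\times\mathbb R^{\prod_{\alpha\in\cP_1}r_\alpha},
$$
where $\mathbf E_k$ consists of the operators $\sum_{\alpha\in\cP_k}L_\alpha\otimes\id$. Here $L_\alpha$ maps $U_\alpha$ into a fixed complement of $U_\alpha$ in $\overline{\V}_\alpha$ and vanishes on that complement.

\begin{example}\label{ex:dim}
Let $d=4$, $V_j=\mathbb R^2$ and $S(D)=\{\{1,2\},\{3,4\}\}$. Let $r_\alpha=2$ for all $\alpha\ne D$; these are the ranks of $\bv=e_1^{\otimes4}+e_2^{\otimes4}$. The set $\FT$ is proper, because
$$
\sum_{i=1}^2e_1\otimes e_i\otimes e_i\otimes e_1\in\M_1\setminus\M_2,\qquad
\sum_{i,j=1}^2e_i\otimes e_j\otimes e_i\otimes e_j\in\M_2\setminus\M_1 .
$$
Now $\M_1$ is the manifold of $4\times4$ matrices of rank $2$, of dimension $12$, and $\M_2$ is open in $\V_D$. So $\FT$ is a non-empty open subset of $\M_1$, in agreement with $m=4+4+4$ in Theorem~\ref{thm:manifold}. On the other hand $U_j=V_j$ for every $j$, so $\mathbf E_2=\{0\}$ and the space above has dimension $4$. Hence Theorems 5.2 and 5.3 of \cite{FHN20} cannot both hold as written.
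\end{example}

Next, those theorems assume only \eqref{I} at each level. This is not enough, whatever atlas is put on $\FT$.

\begin{example}
Keep the tree, the ranks and $\bv$ from Example~\ref{ex:dim}, but let each $V_j$ be the space of square-summable sequences. Give $\V_D$ and $\V_{\{3,4\}}$ their Hilbert norms $\|\cdot\|_2$. Give $\V_{\{1,2\}}$ the smaller norm $\|(\Lambda\otimes\id)\,\cdot\,\|_2$, where $\Lambda e_n=e_n/n$. Then \eqref{I} holds at both levels. For $n\ge3$ the tensor $\bv_n=\bv+e_n\otimes e_1^{\otimes3}$ lies in $\FT$, and
$$
\|\bv_n-\bv\|_{\vee(\cP_1)}=1/n,\qquad\|\bv_n-\bv\|_{\vee(\cP_2)}=1 .
$$
So $\bv_n\to\bv$ in $\M_1$ but not in $\M_2$, and $\FT$ cannot be embedded in both.
\end{example}

For the inclusion in the tensor space, \eqref{C} is necessary in every case.

\begin{proposition}\label{prop:necessary}
Let $\|\cdot\|_D$ be any norm on $\V_D$. If the inclusion of the manifold $\FT$ of Theorem~\ref{thm:manifold} in $(\V_D,\|\cdot\|_D)$ is continuous, then \eqref{C} holds for the singletons.
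\end{proposition}

\begin{proof}
Consider the multilinear map $f(F_1,\ldots,F_d)=(\bigotimes_jF_j)\bv$ on $\prod_j\cL(U_j,V_j)$. It is continuous for the injective norm. On the non-empty open set where all $F_j$ are injective, it takes values in $\FT$ by Lemma~\ref{lem:min}(a), so there it is continuous for $\|\cdot\|_D$. A multilinear map that is bounded on some ball is bounded, as one sees by taking a difference in each variable. Choose $\varphi_j\in V_j^*$ with $(\bigotimes_j\varphi_j)(\bv)=1$. For $F_j=\varphi_j(\cdot)x_j$ the value of $f$ is $\bigotimes_jx_j$, and \eqref{C} follows.
\end{proof}

The proof of \cite[Corollary 5.4]{FHN20} uses that every $\M_k$ is immersed in $\X$. By Proposition~\ref{prop:necessary}, applied to $\M_k$, this already forces \eqref{C} at every level.

The last correction concerns completeness. If the complements in \eqref{eq:tucker} are taken in the completions, the minimal subspace $(\id+L_\alpha)U_\alpha$ of the resulting tensor need not lie in $\V_\alpha$. Such charts describe $\widehat\M_k$ and not $\M_k$. For incomplete factors one therefore either keeps the sets and uses normed model spaces, as in Theorem~\ref{thm:embedded}, or completes the factors, as in Corollary~\ref{cor:banach}.

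\subsection{On tangent spaces and the Dirac--Frenkel principle}

The idea of \cite{FHN20}, that $\FT$ is modelled on the intersection of the Tucker tangent spaces, is correct once the intersection is taken inside $\V_D$ and not in coordinates. Identify $\mathrm T_{\bv}\FT$ with the subspace $\Phi'(\Psi(\bv))E$ of $\V_D$, which is isomorphic to $E$, and do the same for $\mathrm T_{\bv}\M_k$. For finite-dimensional complex spaces, the next identity also follows from the description of the prime ideal in \cite[Theorem 1.1]{HPSS}. Our proof uses an oblique version of the truncation by successive projections in \cite{Grasedyck}.

\begin{proposition}
If $\|\cdot\|_D$ is adapted to every $\cP_k$, then $\mathrm T_{\bv}\FT=\bigcap_{k=1}^\ell\mathrm T_{\bv}\M_k$ for all $\bv\in\FT$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:embedded}(b) gives the inclusion $\subset$. For the converse, let $\bw\in\Omega$ and put $\Pi_k(\bw):=\bigotimes_{\alpha\in\cP_k}R_\alpha(\bw)\pi_\alpha$, a tensor product of projections. For $x=\Psi(\bw)$ we have $B_\alpha\pi_\alpha=G_\alpha q_\alpha R_\alpha(\bw)\pi_\alpha$. So the operators $Z_k:=\bigotimes_{\alpha\in\cP_k}B_\alpha\pi_\alpha$ satisfy $Z_\ell=\Pi_\ell(\bw)$ and $Z_k=Z_{k+1}\Pi_k(\bw)$ for $k<\ell$. Since $Z_1=G_Dq_D$,
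\begin{equation}\label{eq:product}
\Phi(\Psi(\bw))=\Pi_\ell(\bw)\cdots\Pi_1(\bw)\,\bw .
\end{equation}

Let $\bh$ be tangent to every $\M_k$ at $\bv$, and put $\bw_t=\bv+t\bh$. Restricting \eqref{eq:tucker} to a line gives a polynomial curve $\gamma_k(t)=\bw_t+O(t^2)$ which lies in $\M_k\cap\Omega$ for small $t$. All these curves, and hence $\bw_t$, lie in one finite-dimensional space $Y=\bigotimes_jY_j$ with $Y_j\subset V_j$. For $\bw\in Y\cap\Omega$, the map $\Pi_k(\bw)$ has its range in $\bigotimes_{\alpha\in\cP_k}\Um{\alpha}(\bw)\subset Y$, and its restriction to $Y$ is a rational, hence smooth, function of $\bw$.

By Lemmas~\ref{lem:key} and~\ref{lem:min}(b), $\Pi_k(\gamma_k(t))$ fixes $\gamma_k(t)$. Therefore $\Pi_k(\bw_t)\bw_t=\bw_t+O(t^2)$ for every $k$, and \eqref{eq:product} gives $\Phi(\Psi(\bw_t))=\bw_t+O(t^2)$. Thus $\bh=\Phi'(\Psi(\bv))\Psi'(\bv)\bh\in\mathrm T_{\bv}\FT$.
\end{proof}

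Finally, assume that the $V_j$ are complete and that $\|\cdot\|_D$ is adapted to the singletons. By (A2), $\Phi'(\Psi(\bv))\Psi'(\bv)$ is a bounded projection of $\X$ onto $\mathrm T_{\bv}\FT$, so this space is closed. If $\X$ is reflexive, every element of $\X$ has a nearest point in it. For an equation $\dot{\mathbf u}=\mathbf F(t,\mathbf u)$ in $\X$, the Dirac--Frenkel problem of \cite{FHN20},
$$
\dot{\bv}\in\operatorname*{arg\,min}_{\bh\in\mathrm T_{\bv}\FT}\|\bh-\mathbf F(t,\bv)\|_D,
$$
then has a minimiser for each $t$ and each $\bv\in\FT$.

\end{document}
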